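\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\title{Robust Optimization from a Single Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Lucier, Singer and Syrgkanis showed that an $\alpha$-approximate oracle for mixtures of loss functions yields a distribution over solutions that is nearly $\alpha$-approximate in the worst case. Their theorem contains an additive and a multiplicative guarantee, derived from two different regret bounds. We prove both from one first-moment estimate, in a few lines and without citing any result. The additive guarantee, including its constant, follows by comparing that estimate with a geometric series. We also show that the step sizes in the original statement need two qualifications, even when the oracle is exact.
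\end{abstract}

\section{Introduction}

Suppose that a classifier will be used in one of $m$ environments, and we do not know which. We can train it on any mixture of the environments, but the training problem is non-convex and is solved only up to a factor $\alpha$. Chen, Lucier, Singer and Syrgkanis~\cite{CLSS17} showed that this suffices for robustness. One trains $T$ times, shifting weight at rate $\eta$ towards the environments that have been served badly, and picks one of the $T$ solutions at random.

Their main theorem~\cite[Theorem~1]{CLSS17} bounds the worst-case expected loss $G$ of this procedure in terms of the minimax optimum $\tau$. It asserts that
\begin{align}
G &\le \alpha\tau+\sqrt{\frac{2\log m}{T}} && \text{for } \eta=\sqrt{\frac{\log m}{2T}}, \label{eq:orig-add}\\
G &\le \alpha(1+\eta)\tau+\frac{2\log m}{\eta T} && \text{for every } \eta. \label{eq:orig-mult}
\end{align}
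The proof goes through a repeated game twice, importing a different regret theorem each time. Does one need two analyses, or any theory of regret, to reach these bounds?

\paragraph{Main Results.}
We give one short, self-contained proof of both guarantees, for the same algorithm and the same class of oracles. The factor $2$ in~\eqref{eq:orig-mult} is not needed, as in~\cite[Theorem~6]{CLSS17}. Two points about the step size require care.
\begin{itemize}
\item The base of the logarithm is not specified in~\cite{CLSS17}. In base $2$ we prove~\eqref{eq:orig-add} exactly as printed. In base $e$ we prove the printed bound with the step size doubled. With base $e$ and the printed step size the claim is false: the error term must grow by a factor of $17/16$.
\item We prove~\eqref{eq:orig-mult} for $0<\eta\le\eta_*$, where $\eta_*=1.79\ldots$ is the positive root of $e^\eta=1+\eta+\eta^2$. The claim is false for every larger $\eta$.
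\end{itemize}
The counterexamples are in Appendix~\ref{app:necessary}. They play no part in the proof.

\paragraph{Technical overview.}
Every answer of the oracle has weighted loss at most $\alpha\tau$. This limits the growth of the total weight, and since no single weight exceeds the total,
\[
G\le \frac{e^\eta-1}{\eta}\,\alpha\tau+\frac{\ln m}{\eta T}.
\]
This is already the multiplicative guarantee. For $\eta<2$ the leading coefficient is at most $1/(1-\eta/2)$. Clearing this denominator turns the multiplicative error into an additive error $\eta G/2$, which is at most $\eta/2$ because losses are at most $1$. We never center the losses, track a second moment, or use Hoeffding's lemma.

\paragraph{Related work.}
The total-weight calculation is classical. It goes back to Littlestone and Warmuth~\cite{LW94} and Freund and Schapire~\cite{FS97}, and appears for gains in Auer et al.~\cite{ACFS95}. The closest work is that of Young~\cite{Young95}, who bounds the total weight directly by the optimum and allows approximate oracles. Our estimate is the analogue, for exponential updates, of his Lemma~6.3. For additive error Young gives a separate analysis, based on Hoeffding's bound (his Lemma~6.2). The textbook additive bound~\cite[Theorem~2.2]{CL06} also rests on Hoeffding's lemma, and it is still the tool used for this kind of reduction; see, e.g.,~\cite[Proposition~1]{Tsuchiya26}. Alternatively, a second-order expansion in the complementary losses $1-L_i$ gives the additive guarantee~\cite[Theorem~7.3]{Seldin25}, leaving the multiplicative one to be proved separately. Kawase and Sumita~\cite{KS18} refine the reduction of~\cite{CLSS17} using the standard multiplicative weights analysis.

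The idea of reading both kinds of guarantee off one inequality is also known, but the versions we know either lose in the bound or use more machinery. The conversion in~\cite{FS97} leaves an extra term $(\ln m)/T$. The second-moment bound of Arora, Hazan and Kale~\cite{AHK12} gives error $2\sqrt{(\ln m)/T}$, which misses~\eqref{eq:orig-add} in either base. The variance analysis of Cesa-Bianchi, Mansour and Stoltz~\cite{CMS07} is strong enough for small $\eta$; there one centers the losses in each round and then bounds their variance in two ways. Our saving over the classical arguments is thus a modest and specific one: the first-moment calculation alone gives both guarantees with the stated constants. We know of no source for the step that shows this, although it is elementary enough to be folklore.

\section{Robust Optimization without Regret Bounds}

We use the model of~\cite{CLSS17}. Let $\X$ be an arbitrary set of solutions and let $L_1,\dots,L_m\colon\X\to[0,1]$ be loss functions, with $m\ge2$. The benchmark is
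\[
\tau=\min_{x\in\X}\max_{i\in[m]}L_i(x).
\]

\begin{defn}[$\alpha$-Approximate Bayesian Oracle]
An $\alpha$-approximate Bayesian oracle maps each probability vector $w$ on $[m]$ to a solution $M(w)\in\X$ with
\[
\sum_i w[i]\,L_i(M(w))\le\alpha\min_{x\in\X}\sum_i w[i]\,L_i(x).
\]
\end{defn}

\subsection{The Additive and Multiplicative Guarantees}

\begin{algorithm}[h]
\caption{The reduction of Chen, Lucier, Singer and Syrgkanis}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input:} losses $L_1,\dots,L_m$, oracle $M$, number of rounds $T$, step size $\eta>0$
\FOR{$t=1,\dots,T$}
\STATE Let $w_t$ be the probability vector with $w_t[i]\propto\exp\bigl(\eta\sum_{s<t}L_i(x_s)\bigr)$, and let $x_t=M(w_t)$
\ENDFOR
\STATE \textbf{Output:} the distribution $\Po$ of $x_t$ for a uniformly random $t\in[T]$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:main} with an $\alpha$-approximate Bayesian oracle, and let $G=\max_i\E_{x\sim\Po}[L_i(x)]$. Then
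\begin{align}
G&\le\alpha\tau+\frac{\eta}{2}+\frac{\ln m}{\eta T} &&\text{for all }\eta>0, \label{eq:add}\\
G&\le\alpha(1+\eta)\tau+\frac{\ln m}{\eta T} &&\text{whenever } e^\eta\le1+\eta+\eta^2,\text{ that is, }\eta\le\eta_*. \label{eq:mult}
\end{align}
In particular, $G\le\alpha\tau+\sqrt{2\log(m)/T}$ holds in base $2$ with $\eta=\sqrt{\log_2(m)/(2T)}$, and in base $e$ with $\eta=\sqrt{2\ln(m)/T}$.
\end{theorem}

\begin{proof}
Let $\lambda=(e^\eta-1)/\eta$, so that $e^{\eta\ell}\le1+\lambda\eta\ell$ for $\ell\in[0,1]$ by convexity. Let $\Phi_t=\sum_i\exp\bigl(\eta\sum_{s\le t}L_i(x_s)\bigr)$. An average is at most a maximum, so the oracle guarantees $\sum_iw_t[i]L_i(x_t)\le\alpha\tau$. Hence
\begin{equation}\label{eq:step}
\frac{\Phi_t}{\Phi_{t-1}}=\sum_iw_t[i]\,e^{\eta L_i(x_t)}\le1+\lambda\eta\alpha\tau\le e^{\lambda\eta\alpha\tau}.
\end{equation}
Since $\Phi_0=m$ and $e^{\eta TG}$ is one of the terms of $\Phi_T$, we have $e^{\eta TG}\le m\,e^{T\lambda\eta\alpha\tau}$, that is,
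\begin{equation}\label{eq:key}
G\le\lambda\alpha\tau+\frac{\ln m}{\eta T}.
\end{equation}
This proves~\eqref{eq:mult}, whose hypothesis says that $\lambda\le1+\eta$.

For~\eqref{eq:add} we may assume $\eta<2$, because $G\le1$. Then
\[
\lambda=\sum_{n\ge0}\frac{\eta^n}{(n+1)!}\le\sum_{n\ge0}\frac{\eta^n}{2^n}=\frac1{1-\eta/2},
\]
and multiplying~\eqref{eq:key} by $1-\eta/2$ gives
\[
G-\frac\eta2\le\Bigl(1-\frac\eta2\Bigr)G\le\alpha\tau+\frac{\ln m}{\eta T}.
\]

At the two stated step sizes, the error in~\eqref{eq:add} equals $(\frac12+2\ln2)\eta<2\eta=\sqrt{2\log_2(m)/T}$ and $\eta=\sqrt{2\ln(m)/T}$, respectively.
\end{proof}

As in~\cite{CLSS17}, convexity lets one replace the distribution by a single solution.

\begin{corollary}
If $\X$ is convex and every $L_i$ is convex, then $\bar x=\frac1T\sum_tx_t$ satisfies all the bounds of Theorem~\ref{thm:main}, with $\max_iL_i(\bar x)$ in place of $G$.
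\end{corollary}
\begin{proof}
For each $i$ we have $L_i(\bar x)\le\frac1T\sum_tL_i(x_t)\le G$.
\end{proof}

\appendix
\section{Necessity of the Step Size Conditions}\label{app:necessary}

We show that the cases of~\eqref{eq:orig-add} and~\eqref{eq:orig-mult} left out of Theorem~\ref{thm:main} are false. The construction adapts the ``looping'' and ``straight-line'' adversaries of Gravin, Peres and Sivan~\cite{GPS16}. Here the two run simultaneously, and every move must be an exact best response.

\begin{theorem}\label{thm:lower}
Algorithm~\ref{alg:main} with an exact oracle ($\alpha=1$) has the following properties.
\begin{enumerate}
\item[(i)] For every $C<17/16$ there are an instance and a $T$ such that the step size $\eta=\sqrt{\ln(m)/(2T)}$ gives $G>\tau+C\sqrt{2\ln(m)/T}$.
\item[(ii)] For every $\eta>\eta_*$ and $C>0$ there are an instance and a $T$ such that $G>(1+\eta)\tau+C\ln(m)/(\eta T)$.
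\end{enumerate}
\end{theorem}

\begin{proof}
Fix an integer $k\ge2$ and reals $h>0$ and $0<\delta<1/4$. Let $v=(e^{h/k}-1)/(e^h-1)$, which is less than $1/k$. We will take $m\ge1/\delta$ large and $\eta$ close to $h$. Below, $o(1)$ refers to the limit $m\to\infty$, $\eta\to h$, and is uniform in $t$ and $T$.

\emph{The instance.} The numbers
\[
p_j=\frac{e^{\eta/k}-1}{e^\eta-1}\,e^{\eta j/k},\qquad j=0,\dots,k-1,
\]
sum to $1$, and $p_0=v+o(1)$. Partition $[m-1]$ into nonempty blocks $B_0,\dots,B_{k-1}$ with $|B_j|=(1+o(1))\,mp_j$, and put
\[
c=\min\Bigl\{1,\ \frac1k+\frac{\ln(\delta m)}{\eta T}\Bigr\}\ge\frac1k.
\]
Let $\X=\{a_0,\dots,a_{k-1},z\}$, with losses\footnote{To make the $m$ functions distinct, add one more solution on which they take distinct values in $(v+2\delta,1]$. This does not change $\tau$, and an exact oracle never returns that solution.}
\[
L_i(a_j)=\mathbf 1[i\in B_j]\quad(i<m),\qquad L_m(a_j)=c,\qquad L_i(z)=v+2\delta\quad(i\le m).
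\]
Each $a_j$ has worst-case loss $1$, so $\tau=v+2\delta$.

\emph{The run.} We claim that $x_{t+1}=a_{t\bmod k}$ for $0\le t<T$. Suppose that the first $t$ answers are as claimed, and let $r=t\bmod k$. If $a_j$ has been returned $n_j$ times, then $j+kn_j=t+((j-r)\bmod k)$. The unnormalized weight of $B_j$ is therefore
\[
|B_j|\,e^{\eta n_j}=(1+o(1))\,m\,e^{\eta t/k}\,p_{(j-r)\bmod k}.
\]
The unnormalized weight of the index $m$ is
\[
e^{\eta ct}\le(\delta m)^{t/T}e^{\eta t/k}\le\delta m\,e^{\eta t/k}.
\]
Consecutive $p_j$ have ratio $e^{\eta/k}$, which is bounded away from $1$. So $B_r$ is strictly the lightest block, $w_{t+1}(B_r)\le v+o(1)$, and $w_{t+1}[m]\le\delta+o(1)$. The weighted loss of $a_j$ is $w_{t+1}(B_j)+c\,w_{t+1}[m]$. This is uniquely minimized at $j=r$, where it is at most $v+\delta+o(1)$, less than the loss of $z$. The oracle must return $a_r$, which proves the claim. In particular $L_m(x_t)=c$ in every round, so $G\ge c$.

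\emph{Part (i).} Take $k=2$, $h<1/4$, $\delta=h^2$ and $m=\lceil e^{2h^2T}\rceil$, and let $T\to\infty$. Then $\eta\to h$, $\sqrt{2\ln(m)/T}\to2h$ and $c\to\frac12+2h$. Also $\tau=1/(1+e^{h/2})+2h^2=\frac12-\frac h8+O(h^2)$. Thus
\[
\frac{c-\tau}{\sqrt{2\ln(m)/T}}\longrightarrow\frac{17}{16}+O(h),
\]
which exceeds $C$ when $h$ is small.

\emph{Part (ii).} Take $h=\eta$. As $k\to\infty$ we have $kv\to\eta/(e^\eta-1)$, which is less than $1/(1+\eta)$ because $\eta>\eta_*$. Fix $k$ and $\delta$ with $(1+\eta)(v+2\delta)<1/k$, and then fix a large $m$. Now $G-(1+\eta)\tau$ is bounded below by a positive constant for all $T$, while $C\ln(m)/(\eta T)\to0$.
\end{proof}

The factor $17/16$ is exact, by the usual calculation behind Hoeffding's lemma. With $u=\min\{\alpha\tau,1\}$, the ratio in~\eqref{eq:step} is at most $e^{\psi(\eta)}$, where $\psi(s)=\ln(1-u+ue^s)$. We have $\psi(0)=0$, $\psi'(0)=u$ and $\psi''=\psi'(1-\psi')\le\frac14$, so $\psi(\eta)\le\eta u+\eta^2/8$. Hence $G\le\alpha\tau+\eta/8+\ln(m)/(\eta T)$, and at $\eta=\sqrt{\ln(m)/(2T)}$ the right side is $\alpha\tau+\frac{17}{16}\sqrt{2\ln(m)/T}$.

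\end{document}
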